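# PROBABILITY DENSITY AND SMALL BALLS FOR LOG-CONCAVE RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Approximations that link the small-ball probabilities of a random function to the densities of its principal component scores usually assume that the scores are independent. We develop the theory for all log-concave random functions, with no further condition on dependence or smoothness. At a typical curve, the small-ball probability is a volume times the joint density of the first $r$ scores, up to a logarithmic error that is bounded in terms of the eigenvalues alone. The error is $O_p(r^{1-\gamma}\log^2r)$ for eigenvalues $\exp(-j^\gamma)$, $0<\gamma\le1$, and $O_p(r)$ for eigenvalues $j^{-\alpha}$, $\alpha>1$. Both orders are optimal over the class. For any eigenvalues, small balls about the mean have Gaussian probabilities up to a universal change of radius. For polynomial eigenvalues we construct a log-concave law whose small-ball exponent stays random at first order, and for which no joint score density gives error $o_p(r)$. Finally, we give a log-density that is defined for all eigenvalue sequences and whose variance, under log-concavity, is at most the effective dimension.

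## 1. Introduction

A random function $X$ has no Lebesgue density. In nonparametric functional data analysis its place is taken by the small-ball probability $p(x\mid h)=P(\|X-x\|\le h)$; see Ferraty and Vieu (2006). Delaigle and Hall (2010) showed that $p(x\mid h)$ equals a volume times the product of the first $r$ score densities, up to a factor $e^{o(r)}$, where $r$ depends on $h$. They assumed independent scores with smooth densities, eigenvalues that decay at least exponentially, and a centre $x$ with bounded scores.

Three questions remain. The first is what happens when the scores are merely uncorrelated, a case which those authors regarded as intractable. The second is what happens at the curves that are actually observed. A Gaussian curve has unbounded scores, and its log-density varies only on the scale $r^{1/2}$, which an error $o(r)$ could conceal. The third is what happens when the eigenvalues decay slowly. We answer these questions for log-concave random functions. Parts of the theory extend to multimodal and heavy-tailed laws.

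The closest statistical work is that of Bongiorno and Goia (2017). They use the joint density of the scores, at fixed centres, under uniform bounds on its second derivatives and at least exponential decay. Randomly centred balls were studied for Gaussian laws by Dereich (2003) and Dereich and Lifshits (2005). The latter proved that, under a regularity condition, $-\log p(X\mid h)$ is asymptotically deterministic. We show that this conclusion fails for log-concave laws.

In finite dimensions, upper bounds for log-concave small-ball probabilities were given by Paouris (2012), Bizeul (2025) and Brazitikos and Milman (2026), the last including an anisotropic version. Our results are two-sided and follow the whole spectrum. They use the solution of the slicing problem by Klartag and Lehec (2025), which rests on Guan (2024). The Gaussian comparison is a fairly direct consequence of that solution. The density approximation needs more, since slicing by itself loses a factor $C^r$.

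Section 2 summarises the results, Section 3 states them precisely and Section 4 contains the proofs. The published results that we use are stated in the Appendix.

## 2. Main results and their implications

### 2.1. Principal components without independence

Let $X$ be a random element of $L_2(\mathcal I)$ with mean zero and $E\|X\|^2<\infty$. Let its covariance have eigenvalues $\theta_1\ge\theta_2\ge\cdots>0$ and an orthonormal basis of eigenfunctions $\psi_j$. The scores of a function $x$ are $x_j=\theta_j^{-1/2}\langle x,\psi_j\rangle$. Write $f_r$ for the joint density of $X_1,\dots,X_r$, and $f_r(x)=f_r(x_1,\dots,x_r)$.

We call $X$ *log-concave* if every $f_r$ exists and is log-concave. After centring, examples include Gaussian processes conditioned on convex shape constraints, their posteriors under log-concave likelihoods, and linear images of series with independent Laplace or uniform coefficients. The scores of such processes are generally dependent.

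### 2.2. The density approximation

With $v_r$ the volume of the unit ball of $\mathbb R^r$, put

$$q_r(x\mid h)=v_rh^r(\theta_1\cdots\theta_r)^{-1/2}f_r(x).\tag{2.1}$$

For independent scores this is the expression of Delaigle and Hall. Call $(h,r)$ *admissible* if

$$r\theta_{r+1}+\sum_{j>r}\theta_j\le c_0h^2,\tag{2.2}$$

where $c_0=\min\{1/50,1/(8C_P)\}$ and $C_P$ is the universal constant in (A2). Let $r(h)$ be the least admissible $r\ge1$. For rapid, regular decay this gives $r\theta_r\approx h^2$, whereas Delaigle and Hall take $\theta_r\approx h^2$.

We shall prove that, for every log-concave $X$, with $r=r(h)$ and $h\to0$,

$$\log p(X\mid h)=\log q_r(X\mid h)+O_p(e_r).\tag{2.3}$$

Here $p(X\mid h)$ is the function $p(\cdot\mid h)$ evaluated at $X$. With $N_r=\theta_r^{-1}\sum_{j\ge r}\theta_j$, the remainder is as follows.

| Case | Eigenvalues | $e_r$ |
|---|---|---|
| (E) | $N_r$ bounded (the condition of Delaigle and Hall) | $\log^2r$ |
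| (S) | $\theta_j\asymp\exp(-aj^\gamma)$, $a>0$, $0<\gamma\le1$ | $r^{1-\gamma}\log^2r$ |
| (R) | $N_r=o(r)$ | $o(r)$ |
| (P) | $N_r=O(r)$, for example $\theta_j\asymp j^{-\alpha}$, $\alpha>1$ | $r$ |

In case (E), and in case (S) with $\gamma>1/2$, the remainder is $o(r^{1/2})$. It is then below the scale on which Gaussian log-densities vary from curve to curve.

### 2.3. A log-density for arbitrary eigenvalues

Under polynomial decay, most of the mass of a small ball about a typical curve can come from atypical curves. A negligible change in the law can then alter $\log p(X\mid h)$ at first order. This suggests a different definition.

For $\tau>0$, let $G_x$ be the law of $(\langle x,\psi_j\rangle+\tau^{1/2}Z_j)_{j\ge1}$, where the $Z_j$ are independent standard normal. Let $G$ be the mixture of the $G_x$ over the law of $X$. With $\mathrm{KL}$ denoting Kullback–Leibler divergence, put

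$$\ell_\tau(x)=-\mathrm{KL}(G_x\,\|\,G).\tag{2.4}$$

This is minus the information carried by the curve $x$ when it is observed in white noise. It does not depend on the basis. By convexity, $0\le-\ell_\tau(x)\le E\|X-x\|^2/(2\tau)$. Theorem 3.7 gives its properties.

## 3. Theoretical results

### 3.1. Notation

The letters $c$ and $C$ denote positive constants. They are universal except in asymptotic statements, where they may depend on the law. Given $h$ and $r$, put $\sigma_j=h/(r\theta_j)^{1/2}$ and

$$\Delta=\Delta(h,r)=\log(2r)+\frac r{h^2}\sum_{j>r}\theta_j+\inf_{0<\varepsilon\le1}\Big\{\varepsilon r+\sum_{j\le r}\log(1+\varepsilon^{-5}\sigma_j)\Big\}.\tag{3.1}$$

Also put $T_r(x)=\sum_{j>r}\theta_jx_j^2$.

### 3.2. Approximation of the small-ball probability

**Theorem 3.1.** *Let $X$ be log-concave, let $(h,r)$ be admissible, and let $1\le u\le r^{1/2}$. With probability at least $1-3e^{-u}$,*

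$$-C(\Delta+u^2)\le\log\frac{p(X\mid h)}{q_r(X\mid h)}\le u.\tag{3.2}$$

*In cases (E), (S), (R) and (P), relation (2.3) holds. If in addition $\theta_j\ge\exp(-j^A)$ for some $A$ and all large $j$, the remainder is $O(e_r)$ almost surely.*

This follows from an inequality in which $X$ need not be log-concave.

**Theorem 3.2.** *Suppose that $f_r$ exists. Let $g=\sum_iw_ig_i$ be a finite sum, where the $g_i$ are log-concave densities on $\mathbb R^r$ with covariance at least $\kappa^2I$, $0<\kappa\le1$, and where $w_i>0$, $\sum w_i\le e^D$ and $D\ge0$. Let $h>0$, $0\le t\le r/8$ and $u\ge0$. Then*

$$-C(\Delta/\kappa+t+D+u)\le\log\frac{p(X\mid h)}{q_r(X\mid h)}\le u$$

*outside an event of probability at most*

$$2e^{-u}+P\{T_r(X)>th^2/r\}+P\{f_r(X)>g(X)\}.$$

**Corollary 3.3.** *In cases (E), (S) and (R), relation (2.3) also holds under either of the following conditions.*

*(a) The law of $X$ is absolutely continuous with respect to a log-concave law whose covariance is at least a positive multiple of that of $X$.*

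*(b) $X=TV$, where $V$ is centred and log-concave, and the scalar $T>0$ is independent of $V$ with $ET^2=1$.*

Part (a) allows multimodal laws. Part (b) includes Student processes with finite variance, and infinite-dimensional versions of the dependent models simulated by Delaigle and Hall.

### 3.3. The role of the eigenvalues

For $0<\tau\le\theta_1$, define the Gaussian water-filling quantities

$$h_\tau^2=\sum_j\min(\theta_j,\tau),\qquad d_\tau=h_\tau^2/\tau,\qquad R_\tau=\tfrac12\sum_j\log_+(\theta_j/\tau).$$

**Theorem 3.4.** *For every log-concave $X$, every such $\tau$ and every $u\ge0$,*

$$\sup_xp(x\mid ch_\tau)\le e^{-R_\tau-2d_\tau},\qquad p(0\mid Ch_\tau)\ge e^{-R_\tau-2},\tag{3.3}$$

$$P\{p(X\mid Ch_\tau)<e^{-R_\tau-u}\}\le e^{-u}+\exp(-2d_\tau^{1/2}).\tag{3.4}$$

Since $d_\tau\ge1$, any two log-concave functions $X$ and $X'$ with the same eigenvalues satisfy

$$\sup_xP(\|X-x\|\le ch)\le P(\|X'\|\le Ch),\qquad 0<h^2\le\sum_j\theta_j.$$

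Either function may be Gaussian.

The eigenvalues also determine nearest-neighbour distances up to universal constants. If $R_\tau=\log n$, the distance from $X$ to the nearest of $n$ independent copies lies in $[ch_\tau,2Ch_\tau]$ with probability tending to one. The lower bound follows from (3.3) and a union bound. For the upper bound, let $k=\#\{j:\theta_j\ge4\tau\}$, which diverges. Apply (3.4) at $4\tau$ with $u=k/2$, noting that $h_{4\tau}\le2h_\tau$ and $R_{4\tau}\le\log n-k\log2$.

### 3.4. Optimality

No rule for choosing the dimension from the eigenvalues improves the order in case (S).

**Theorem 3.5.** *Let $\theta_j=\exp(-j^\gamma)$ with $0<\gamma\le1$, and let $r^*(h)$ be any deterministic choice of dimension. There are a log-concave $X$ with these eigenvalues and a sequence $h\to0$ along which, with $r=r(h)$,*

$$P\{\log p(X\mid h)\le\log q_{r^*(h)}(X\mid h)-cr^{1-\gamma}\log^2r\}\to1.$$

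For polynomial decay, the order cannot be improved even if the dimension and the volume term are adapted to the law.

**Theorem 3.6.** *Let $\theta_j\asymp j^{-\alpha}$ with $\alpha>1$. There is a log-concave $X$ with these eigenvalues such that, for all deterministic real $a(h)$ and integer $m(h)\ge0$,*

$$\liminf_{h\to0}P\{|\log p(X\mid h)-\log f_{m(h)}(X)-a(h)|\ge c\,r(h)\}>0,$$

*where $f_0=1$. The law of $X$ can be taken arbitrarily close in total variation to a law with independent scores, all but one of them Gaussian.*

Here $-\log p(X\mid h)=O_p\{r(h)\}$ by (3.4). Taking $m=0$ therefore shows that it is not asymptotically equivalent to any deterministic function.

### 3.5. Properties of the log-density

**Theorem 3.7.** *(a) If $X$ is log-concave and $\tau=h^2/r$, then*

$$E|\ell_\tau(X)-\log q_r(X\mid h)|\le C\Delta(h,r).$$

*(b) If $X$ is log-concave then, for all $\tau>0$,*

$$\operatorname{var}\ell_\tau(X)\le\sum_j\frac{\theta_j}{\theta_j+\tau}.$$

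*(c) Let $P$ and $Q$ be any laws with finite second moments and $\mathrm{KL}(Q\,\|\,P)<\infty$. Then their log-densities satisfy $\ell^Q_\tau-\ell^P_\tau\to\log(dQ/dP)$ in $L_1(Q)$ as $\tau\to0$.*

Part (b) is an infinite-dimensional counterpart of the inequality $\operatorname{var}\log f_r(X)\le r$; see Bobkov and Madiman (2011a) and Fradelizi, Madiman and Wang (2016). Part (c) uses a standard relative entropy argument. It shows that $\ell_\tau$ can also compare different populations.

## 4. Technical arguments

We write $|K|$ for volume in the appropriate dimension, and $\Pi_F$ for orthogonal projection onto $F$. Log-concave densities are taken to be upper semicontinuous.

### 4.1. Two geometric lemmas

The first lemma combines known tools in the manner of Giannopoulos and Milman (2014) and Vritsiou (2024).

**Lemma 4.1.** *If $K\subset\mathbb R^r$ is a convex body and $S$ is a subspace of dimension $k\ge1$, then*

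$$|\Pi_{S^\perp}K|\min_{\dim F=k}|\Pi_FK|\le C^k(r/k)^{4k}|K|.$$

*Proof.* Put $t=r/k$. Let $\mathcal E$ be the ellipsoid that (A4) associates with $K-K$, and let $F$ be spanned by its $k$ shortest axes. Eigenvalue interlacing gives $|\Pi_F\mathcal E|=|\mathcal E\cap F|\le|\mathcal E\cap S|$. One covering in (A4) therefore gives

$$|\Pi_FK|\le|\Pi_F(K-K)|\le(Ct)^k|\mathcal E\cap S|.$$

Among parallel sections of a symmetric convex body, the central one is the largest. The other covering, followed by (A5), thus gives

$$|\mathcal E\cap S|\le(Ct)^k|(K-K)\cap S|\le(Ct)^{2k}\max_y|K\cap(y+S)|.$$

Multiply by $|\Pi_{S^\perp}K|$ and apply (A6), with $\binom rk\le(et)^k$. ∎

Fix $\varepsilon$ that attains the infimum in (3.1) to within one, so that $\varepsilon r\le C\Delta$. Put

$$\mathcal Q=\prod_{j\le r}[-2\sigma_j/\varepsilon,\,2\sigma_j/\varepsilon],\qquad g^\sharp(y)=\sup_{w\in\mathcal Q}g(y+w).$$

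**Lemma 4.2.** *If $g$ is a log-concave density on $\mathbb R^r$ with covariance at least $\kappa^2I$, $0<\kappa\le1$, then $\log\int g^\sharp\le C\Delta/\kappa$.*

*Proof.* Let $\mu$ have density $g$. Put $m=\max g$ and $K_s=\{g\ge s\}$, so that $\int g^\sharp=\int_0^m|K_s+\mathcal Q|\,ds$.

Adding a segment to a convex body increases its volume by the length of the segment times the volume of the projection along it. Identify $S\subset\{1,\dots,r\}$ with a coordinate subspace. Induction gives

$$|K_s+\mathcal Q|=\sum_S|\Pi_{S^\perp}K_s|\prod_{j\in S}(4\sigma_j/\varepsilon).$$

Every $k$-dimensional marginal of $\mu$ has density at most $(C/\kappa)^k$, by (A1). Hence $|\Pi_FK_s|\ge(\kappa/C)^k\mu(K_s)$ whenever $\dim F=k$. If $S$ has $k\ge1$ elements, Lemma 4.1 yields

$$|\Pi_{S^\perp}K_s|\le\Big(\frac C\kappa\Big)^k\Big(\frac rk\Big)^{4k}\frac{|K_s|}{\mu(K_s)}\le e^{2\varepsilon r}\Big(\frac C{\kappa\varepsilon^4}\Big)^k\frac{|K_s|}{\mu(K_s)}.$$

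We used $(\varepsilon r/k)^k\le e^{\varepsilon r/e}$. The final bound also holds for $k=0$.

By (A3) and Markov's inequality, $\mu(K_s)\ge1/2$ for $s\le me^{-2r}$. For larger $s$ we use $\mu(K_s)\ge s|K_s|$. Since $\int_0^m|K_s|\,ds=1$, it follows that $\int_0^m|K_s|/\mu(K_s)\,ds\le2+2r$. Thus

$$\int g^\sharp\le(2+2r)e^{2\varepsilon r}\prod_{j\le r}(1+C\kappa^{-1}\varepsilon^{-5}\sigma_j).$$

The lemma follows because $\log(1+ay)\le a\log(1+y)$ for $a\ge1$ and $y\ge0$. ∎

### 4.2. Proof of Theorem 3.2

Let $B_h=\{w\in\mathbb R^r:\sum\theta_jw_j^2\le h^2\}$, so that $q_r(x\mid h)=|B_h|f_r(x)$. In the next lemma, norms and inner products are those of $L_2(\mathbb R^r)$.

**Lemma 4.3.** *Let $g$ be as in Theorem 3.2, and let $b$ be the uniform density on $B_{h_0}$, where $0<h_0\le h$. If $a\ge0$, $a^2\le g$ and $\int a^2=\delta\in(0,1]$, then*

$$\langle a,b*a\rangle\ge e^{-CL},\qquad L=\Delta/\kappa+D+\log(1/\delta).$$

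*Proof.* Put $\bar g=\sum w_ig_i^\sharp$. Let $k$ be an even probability density that gives mass at least $e^{-\varepsilon r}$ to $\mathcal Q$. Then $k*\bar g^{1/2}\ge e^{-\varepsilon r}g^{1/2}$, and so

$$\langle k*a,\bar g^{1/2}\rangle=\langle a,k*\bar g^{1/2}\rangle\ge e^{-\varepsilon r}\delta.$$

The Cauchy–Schwarz inequality and Lemma 4.2 give

$$\|k*a\|^2\ge e^{-2\varepsilon r}\delta^2\Big/\int\bar g\ \ge e^{-C_1L}.\tag{4.1}$$

Put $s_j=h_0/(r\theta_j)^{1/2}\le\sigma_j$ and $\nu=r/2$. The Fourier transform of $b$ at $\xi$ is $\beta(z)$, where $z^2=r\sum s_j^2\xi_j^2$ and

$$\beta(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z).$$

We use the facts in (A8). For $0\le z\le\nu/2$, the product formula and $\log(1-y)\ge-2y$, $0\le y\le1/4$, give $\beta(z)\ge e^{-z^2/r}$. For $z>\nu/2$ we have $e^{-z^2/r}\le e^{-r/16}$. Moreover $\beta\ge0$ on $[0,\nu]$, while for $z\ge\nu$,

$$|\beta(z)|\le\Gamma(\nu+1)(2/\nu)^\nu\le Cr^{1/2}(2/e)^{r/2}.$$

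Hence $\beta(z)\ge e^{-z^2/r}-C_2e^{-r/16}$ for all $z\ge0$.

Let $\varphi$ be the density of $(s_jZ_j)_{j\le r}$. It gives $\mathcal Q$ mass at least $(1-\varepsilon^2/4)^r\ge e^{-\varepsilon r}$. By Plancherel's theorem and (4.1),

$$\langle a,b*a\rangle\ge\|\varphi*a\|^2-C_2e^{-r/16}\ge e^{-C_1L}-C_2e^{-r/16}.$$

Since $L\ge\log2$, this proves the lemma when $r\ge C_3L$, for a large enough $C_3$.

If $r<C_3L$, take $k$ to be uniform on $\prod[-s_j/2,s_j/2]$. Then $k*k$ is supported in $B_{h_0}$ and bounded by $\prod s_j^{-1}$. Also $|B_{h_0}|\le(2\pi e)^{r/2}\prod s_j$. Therefore $b\ge(2\pi e)^{-r/2}k*k$, and (4.1) again gives the result. ∎

For the upper bound in Theorem 3.2, note that $p(x\mid h)\le(f_r*1_{B_h})(x)$. Consequently, for every $r$ and $h$,

$$E\{p(X\mid h)/q_r(X\mid h)\}\le|B_h|^{-1}\int f_r*1_{B_h}=1.\tag{4.2}$$

The upper bound thus fails with probability at most $e^{-u}$.

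For the lower bound, let $M>0$ and consider

$$A=\{x:T_r(x)\le th^2/r,\ \ f_r(x)\le g(x),\ \ p(x\mid h)<e^{-M}q_r(x\mid h)\}.$$

Put $\delta=P(X\in A)$, and let $a^2$ be the density of the measure $P\{X\in A,\ (X_1,\dots,X_r)\in\cdot\,\}$, with $a\ge0$. Then $a^2\le\min(f_r,g)$ almost everywhere.

Take $h_0^2=h^2(1-4t/r)$, so that $|B_{h_0}|\ge e^{-4t}|B_h|$. Any $x,y\in A$ satisfy $T_r(x-y)\le4th^2/r$. Hence, for $x\in A$,

$$p(x\mid h)\ge|B_{h_0}|\,(b*a^2)(x).$$

It follows that $b*a^2\le e^{4t-M}f_r$ almost everywhere on $\{a>0\}$. By the Jensen and Cauchy–Schwarz inequalities,

$$\langle a,b*a\rangle\le\int a\,(b*a^2)^{1/2}\le e^{2t-M/2}\int af_r^{1/2}\le e^{2t-M/2}.$$

Take $M=C(\Delta/\kappa+t+D+u)$ with $C$ large. If $\delta>e^{-u}$, the last display contradicts Lemma 4.3. So $\delta\le e^{-u}$, as required. ∎

### 4.3. Proofs of Theorem 3.1 and Corollary 3.3

Apply Theorem 3.2 with $g=f_r$, $\kappa=1$, $D=0$ and

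$$t=C_Prh^{-2}\Big(\sum_{j>r}\theta_j+u^2\theta_{r+1}\Big).$$

By (2.2) and $u^2\le r$, we have $t\le r/8$ and $t\le C(\Delta+u^2)$. By (A2), $P\{T_r(X)>th^2/r\}\le e^{-u}$. This proves (3.2).

Now let $r=r(h)\ge2$. Minimality gives $c_0h^2<r\theta_r+\sum_{j>r}\theta_j$. Together with (2.2), this yields

$$\frac r{h^2}\sum_{j>r}\theta_j\le c_0N_{r+1},\qquad\sigma_j^2\le c_0^{-1}\Big(1+\frac{N_r}r\Big)\frac{\theta_r}{\theta_j}.\tag{4.3}$$

In case (P), taking $\varepsilon=1$ gives $\Delta=O(r)$.

In case (R), we have $(r-j)\theta_r\le N_j\theta_j$. So for each $\eta>0$, $\max_{j\le(1-\eta)r}\sigma_j\to0$. Thus

$$\limsup\Delta/r\le\varepsilon+\eta\log(1+C\varepsilon^{-5}).$$

Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\Delta=o(r)$. The bound depends on $h$ only through $r$, and we may take $e_r\ge\log^2r$.

In case (S), $N_r=O(r^{1-\gamma})$ and $\sigma_j\le C\exp\{-cr^{\gamma-1}(r-j)\}$. The same bounds hold with $\gamma=1$ in case (E), because the tail sums $\sum_{j\ge r}\theta_j$ then decrease geometrically. Take $\varepsilon=1/r$. The last $O(r^{1-\gamma}\log r)$ logarithms in (3.1) are each $O(\log r)$, and the others sum to $O(r^{1-\gamma})$. This proves (2.3) in all four cases.

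For the almost sure statement, note that the values of $h$ with $r(h)=r\ge2$ satisfy $r\theta_{r+1}\le c_0h^2\le\sum\theta_j$. They are bracketed by a geometric grid of ratio $1+1/r$ that starts at the least such $h$ and has polynomially many points. At each grid point $(h,r)$ is admissible and $\Delta=O(e_r)$. Apply (3.2) with $u$ a large multiple of $\log r$, and use the Borel–Cantelli lemma. Between grid points $p$ is monotone and $q_r$ changes by a factor of at most $e$. This completes the proof of Theorem 3.1.

For Corollary 3.3, take $t=Krh^{-2}\sum_{j>r}\theta_j$ with $K$ large and fixed. By (4.3), $t\le r/8$ eventually. Also $t\le K\Delta$, and $P\{T_r(X)>th^2/r\}\le1/K$. It remains to choose $g$.

In (a), let $\tilde f_r$ be the density of $(x_1,\dots,x_r)$ under the dominating law. The martingale $f_r/\tilde f_r$ is almost surely bounded under that law, and hence under the law of $X$. Take $g=e^D\tilde f_r$ with $D$ large and fixed.

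In (b), let $\tilde f$ be the joint density of the first $r$ scores of $V$. Let $f'$ be the part of $f_r$ contributed by $T\in[1/K,K]$. Then

$$P\{f_r(X)>2f'(X)\}\le2P(T\notin[1/K,K]).$$

By (A3) and Jensen's inequality, $\tilde f(0)\ge e^{-r}\max\tilde f$. Log-concavity then gives

$$s^{-r}\tilde f(y/s)\le e^2s_1^{-r}\tilde f(y/s_1),\qquad s\le s_1\le s(1+1/r).$$

Using a geometric grid of values $s_1$, we obtain $g\ge2f'$ with $\kappa=1/K$ and $D=O(\log r)=O(\Delta)$. ∎

### 4.4. Proof of Theorem 3.4

Write $d=d_\tau$ and $R=R_\tau$. Put $a_j=\min(\theta_j/\tau,1)$, so that $\sum a_j=d$. Lay half-open intervals of lengths $a_j$ end to end. Let $S$ be the set of $j$ whose interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1]$.

Then $P(j\in S)=a_j$. The set $S$ contains every $j$ with $\theta_j\ge\tau$, and $d/2\le\#S<\infty$. Moreover,

$$\|X-x\|^2=E_S\sum_{j\in S}\max(\theta_j,\tau)(X_j-x_j)^2.$$

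Jensen's inequality, and (A1) applied to $(X_j)_{j\in S}$, give

$$E\exp(-L\|X-x\|^2/\tau)\le e^{-R}E_S\{C(\pi/L)^{1/2}\}^{\#S}.$$

Choose $L$ so that $C(\pi/L)^{1/2}=e^{-6}$. The right side is then at most $e^{-R-3d}$. Markov's inequality gives the first part of (3.3), with $c=L^{-1/2}$.

By (A2) with $u=2d^{1/2}$, the set

$$\Big\{x:\sum_j\min(\theta_j,9\tau)x_j^2\le\rho^2\Big\},\qquad\rho^2=45C_Ph_\tau^2,$$

has probability at least $1-\exp(-2d^{1/2})$. Let $k=\#\{j:\theta_j\ge9\tau\}$. On this set $T_k(x)\le\rho^2$, and the projection of $x$ onto $\psi_1,\dots,\psi_k$ lies in an ellipsoid with semi-axes $\rho(\theta_j/9\tau)^{1/2}\ge\rho$.

By the usual volume argument, that ellipsoid is covered by at most $\prod_{j\le k}3(\theta_j/9\tau)^{1/2}\le e^R$ balls of radius $\rho$. So the set splits into at most $e^R$ cells of diameter at most $3\rho$. The cells of probability less than $e^{-R-u}$ have total probability at most $e^{-u}$. This proves (3.4).

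Finally, $p(\cdot\mid h)$ is a decreasing limit of its finite-dimensional versions, which are continuous and log-concave. Hence $\{x:p(x\mid Ch_\tau)\ge e^{-R-2}\}$ is closed and convex. By (3.4), its probability is at least $1-2e^{-2}>1-e^{-1}$. By (A3) it cannot be separated from the origin, so it contains the origin. ∎

### 4.5. Proof of Theorem 3.5

For $r=4^n$ with $n$ large, let $h$ give equality in (2.2), so that $r(h)=r$. Put

$$k=\lfloor(\gamma/8)r^{1-\gamma}\log r\rfloor,\qquad m=\lfloor r^{\gamma/2}\rfloor.$$

Then $km=o(r)$. Write $q_j=q_j(X\mid h)$. We use

$$\frac{q_j}{q_{j-1}}=\frac{v_j}{v_{j-1}}\,\frac h{\theta_j^{1/2}}\,\frac{f_j(X)}{f_{j-1}(X)},\qquad j^{-1/2}\le\frac{v_j}{v_{j-1}}\le(2\pi/j)^{1/2}.\tag{4.4}$$

By (4.2), it suffices to find a deterministic $j$ such that $\log(q_{r^*}/q_j)\ge ck\log r$ with probability tending to one. One of the following two cases occurs for infinitely many $n$.

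*Case 1: $r^*\le r-k/2$.* Take $X$ to be Gaussian. Since $h^2\le Cr\theta_r$, (4.4) gives, for $j\le r$ and large $r$,

$$\log(q_j/q_{j-1})\le C+\tfrac12\log(r/j)-\tfrac12(r^\gamma-j^\gamma)\le C-\tfrac14\gamma r^{\gamma-1}(r-j).$$

We used $(r^\gamma-j^\gamma)/\log(r/j)\ge(r^\gamma-1)/\log r\to\infty$. Summing over $r^*<j\le r$ gives $\log(q_r/q_{r^*})\le-ck\log r$.

*Case 2: $r^*>r-k/2$.* For each large $n$, assign to the indices $j\in(r-k,r]$ disjoint sets $I_j$ of $m$ integers in $(r/4,r/2]$. Put

$$X_j=(m/2+1)^{-1/2}\Big(\tfrac12\sum_{i\in I_j}X_i^2+\zeta_j-m/2-1\Big).$$

The $\zeta_j$ are standard exponential, all other scores are standard normal, and all of these variables are independent.

For a standard normal vector $z$, the pair $(z,y)$ with $y=|z|^2/2+\zeta$ has density proportional to $e^{-y}1\{y\ge|z|^2/2\}$. So $X$ is log-concave. Its scores have unit variance, and they are uncorrelated by symmetry.

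For $r-k<j\le r$ we have $f_j/f_{j-1}=(m/2+1)^{1/2}e^{-\zeta_j}$. Also $h/(j\theta_j)^{1/2}\ge(\theta_{r+1}/\theta_{r-k})^{1/2}\ge r^{-\gamma/8}$ for large $r$. Therefore

$$\log(q_j/q_{j-1})\ge(\gamma/8)\log r-1-\zeta_j.$$

For $j>r$ we have $h/(j\theta_j)^{1/2}\ge5$, since $j\theta_j$ is eventually decreasing and $c_0\le1/50$. So $\log(q_j/q_{j-1})$ is at least $\log5-\zeta_j$ or $\log5-\frac12\log(2\pi)-\frac12X_j^2$, according to the type of $j$. These lower bounds are independent, with bounded variances and means above $0.1$. By Chebyshev's inequality, their sum over any deterministic range is at least $-O_p(1)$, uniformly in the range.

At least $k/2$ indices in $(r-k,r]$ are at most $r^*$, and $\sum_{r-k<j\le r}\zeta_j=O_p(k)$. Hence $\log(q_{r^*}/q_{r-k})\ge ck\log r$ with probability tending to one. ∎

### 4.6. Proof of Theorem 3.6

The mass of a small Gaussian ball can lie in an atypical region. This phenomenon underlies the counterexamples of Preiss (1981) and Preiss, Riss and Tišer (2021) to the density theorem. We deplete that region in a way that preserves log-concavity.

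*Construction.* Let $\rho$ be the law of independent variables $U,Z_2,Z_3,\dots$, where $U$ is uniform on $[-1,1]$ and the $Z_j$ are standard normal. For small $\eta>0$, put

$$V_n(z)=\sum_{2^n<j\le2^{n+1}}z_j^2,\qquad w(u,z)=\exp\Big[-\tfrac12\sum_{n\ge n_0}\{(1-\eta)2^nu-V_n(z)\}_+\Big].$$

Almost surely only finitely many terms are nonzero. So $0<w\le1$, and $\rho(w=1)\to1$ as $n_0\to\infty$. Given $\eta$, take $n_0$ so large that $E_\rho w\ge1/2$, and let $d\mu=w\,d\rho/E_\rho w$.

Combined with the Gaussian density, the $n$th term gives the potential $\frac12\max\{V_n(z),(1-\eta)2^nu\}$, which is convex. Thus $\mu$ is a total variation limit of log-concave laws, and is log-concave. Its coordinates are uncorrelated by sign symmetry. Since $d\mu/d\rho\le2$, their variances lie in $[1/12,2]$.

Under $\mu$, let

$$X=\omega_1^{1/2}(U-E_\mu U)\psi_1+\sum_{j\ge2}\omega_j^{1/2}Z_j\psi_j,$$

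where $\omega_j$ is $\theta_j$ divided by the variance of the $j$th coordinate. Then $X$ has eigenvalues $\theta_j$, and $\omega_j\asymp j^{-\alpha}$ with constants that do not depend on $\eta$ or $n_0$. Increasing $n_0$ gives the assertion about total variation.

*Tilting.* Let $r=r(h)\asymp h^{-2/(\alpha-1)}$. With $b_j=\tau/(\tau+\omega_j)$, choose $\tau$ so that

$$\sum_{j\ge2}\omega_j(b_j+b_j^2)+2\tau r^{2/3}=h^2.$$

The sum is of order $\tau^{1-1/\alpha}$, so $\tau\asymp r^{-\alpha}$. Let $2^n\le r<2^{n+1}$. We can fix $\eta$ so small that, for all small $h$,

$$b_j(1-b_j)\ge5\eta,\qquad2^n<j\le2^{n+1}.\tag{4.5}$$

Given $z$, put $S=\sum_{j\ge2}\omega_j(Z_j-z_j)^2$ and $M(z)=E_\rho e^{-S/(2\tau)}$. Let $Q_z$ have density $e^{-S/(2\tau)}/M(z)$ with respect to $\rho$. Under $Q_z$ the $Z_j$ are independent, with laws $N\{(1-b_j)z_j,b_j\}$.

Now let $z$ itself be standard normal. In the resulting joint law the pairs $(z_j,Z_j)$ are independent, and

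$$Z_j-z_j\sim N(0,b_j+b_j^2),\qquad Z_j\sim N\{0,1-b_j(1-b_j)\}.$$

Thus $S$ has mean $h^2-2\tau r^{2/3}$, and $\operatorname{var}(S/\tau)\le8\sum(1-b_j)^2=O(r)$.

By (4.5), $V_n(Z)$ is stochastically smaller than $(1-5\eta)\chi^2_{2^n}$. It exceeds $(1-4\eta)2^n$ with exponentially small probability. Put

$$\bar w=\exp[-\tfrac12\{(1-3\eta)2^n-V_n(Z)\}_+].$$

By the Chebyshev and Markov inequalities, with probability tending to one over $z$,

$$Q_z(h^2-3\tau r^{2/3}\le S\le h^2-\tau r^{2/3})\ge\tfrac12,\qquad E_{Q_z}\bar w\le e^{-cr}.\tag{4.6}$$

*Comparison of two centres.* Let $x$ have coordinates $(u,z)$, with $u\in[-\frac12-\eta,-\frac12]$ and $z$ satisfying (4.6). Let $\tilde x$ have coordinates $(u+\frac32,z)$.

For small $h$, $w=1$ on the ball about $x$. The event $\omega_1(U-u)^2\le\tau$ has $\rho$-probability of order $\tau^{1/2}$ and is independent of $S$. Therefore

$$(E_\rho w)\,p(x\mid h)\ge M(z)\exp\{h^2/(2\tau)-O(r^{2/3})\}.$$

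On the ball about $\tilde x$ we have $U\ge1-2\eta$, so $w\le\bar w$, and also $S\le h^2$. Therefore

$$(E_\rho w)\,p(\tilde x\mid h)\le M(z)\exp\{h^2/(2\tau)-cr\}.$$

Hence $\log p(x\mid h)-\log p(\tilde x\mid h)\ge cr/2$ for small $h$.

The ratio $f_m(x)/f_m(\tilde x)$ equals $w_m(x)/w_m(\tilde x)$, where $w_m$ is the $\rho$-conditional expectation of $w$ given the first $m$ coordinates. This martingale lies in $(0,1]$ and has a positive limit. So $\sup_m|\log f_m(x)-\log f_m(\tilde x)|$ is finite almost surely.

It follows that, with probability tending to one, the error in Theorem 3.6 is at least $cr/5$ at $x$ or at $\tilde x$. The map $x\mapsto\tilde x$ preserves $\rho$ between two disjoint sets of measure $\eta/2$. So the error is this large on a set of $\rho$-measure at least $\eta/2-o(1)$. Since $\rho\ll\mu$, the $\mu$-measure of that set is bounded away from zero. ∎

### 4.7. Proof of Theorem 3.7

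*(a)* Write $\mathrm{Ent}$ for differential entropy. Let $\xi=(X_j)_{j\le r}$, and let $W=(\sigma_jZ_j)_{j\le r}$ have density $\varphi$. Data processing and Jensen's inequality give

$$\ell_\tau(x)\le\mathrm{Ent}(W)+E\log(f_r*\varphi)(x+W)\le\mathrm{Ent}(W)+\log(f_r*\varphi*\varphi)(x).$$

So $V=\log f_r(X)+\mathrm{Ent}(W)-\ell_\tau(X)$ satisfies $Ee^{-V}\le1$, and hence $E|V|\le EV+2$.

The quantity $-E\ell_\tau(X)$ is the mutual information between $X$ and its noisy observation. It is subadditive over blocks of coordinates, and coordinate $j$ contributes at most $\theta_j/(2\tau)$. Thus

$$EV\le\mathrm{Ent}(\xi+W)-\mathrm{Ent}(\xi)+\sum_{j>r}\theta_j/(2\tau).$$

Write $Z_j=Z_j'+2n_j/\varepsilon$, where $n_j$ is $\varepsilon Z_j/2$ rounded towards zero. Each $n_j$ has Shannon entropy at most $C\varepsilon$, and $W'=(\sigma_jZ_j')$ lies in $\mathcal Q$. Conditioning on the $n_j$, and then using Gibbs' inequality, we obtain

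$$\mathrm{Ent}(\xi+W)\le C\varepsilon r+\mathrm{Ent}(\xi+W')\le C\varepsilon r+\log\int f_r^\sharp-E\log f_r^\sharp(\xi+W').$$

Since $f_r^\sharp(\xi+W')\ge f_r(\xi)$, Lemma 4.2 gives $EV\le C\Delta$. Finally, Stirling's formula gives $|\mathrm{Ent}(W)-\log|B_h||\le C\log(2r)$.

*(b)* Now let $\xi=(\langle X,\psi_j\rangle)_{j\le n}$ and $Y=\xi+\tau^{1/2}Z$. Let $F_n$ be the divergence in (2.4) computed from these $n$ coordinates, and put $m(y)=E(\xi\mid Y=y)$. The gradient of the log-density of $Y$ is $\{m(y)-y\}/\tau$. Therefore

$$\partial_jF_n(\xi)=\tau^{-1}E\{\xi_j-m_j(Y)\mid\xi\},$$

which is square-integrable and has mean zero.

The conditional law of $\xi$ given $Y$ satisfies the Poincaré inequality in (A7). Also, linear prediction gives $E\operatorname{var}(\xi_j\mid Y)\le\tau\theta_j/(\tau+\theta_j)$. For a test function $\phi$ as in (A7), it follows that

$$E\{\phi(\xi)\,\partial_jF_n(\xi)\}=\tau^{-1}E\operatorname{cov}\{\phi(\xi),\xi_j\mid Y\}\le\{E|\nabla\phi(\xi)|^2\}^{1/2}\Big(\frac{\theta_j}{\theta_j+\tau}\Big)^{1/2}.$$

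The second part of (A7) gives $\operatorname{var}F_n(\xi)\le\sum_{j\le n}\theta_j/(\theta_j+\tau)$. As $n\to\infty$, $F_n$ increases to $-\ell_\tau$. The limit is square-integrable, by (A2) and the bound after (2.4). Dominated convergence completes the proof.

*(c)* Let $L=dQ/dP$, and let $L_\tau$ be the likelihood ratio of the laws of the noisy observation $Y$. Then $V=\log L(X)-\log L_\tau(Y)$ satisfies $E_Qe^{-V}\le1$.

Its mean $\delta_\tau$ under $Q$ is the loss of relative entropy caused by the noise. This tends to zero, by lower semicontinuity of relative entropy under weak convergence in $\mathbb R^{\mathbb N}$. Since $V_-^2/2\le e^{-V}-1+V$, we have

$$E_Q|V|\le\delta_\tau+2(2\delta_\tau)^{1/2}\to0.$$

The result follows because $\ell_\tau^Q(X)-\ell_\tau^P(X)=E\{\log L_\tau(Y)\mid X\}$. ∎

## APPENDIX: RESULTS USED IN THE PROOFS

Marginals, convolutions and weak limits preserve log-concavity. All constants below are universal.

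**(A1)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$. This is the functional form of the slicing theorem [Klartag and Lehec (2025)].

**(A2)** If $Y$ is centred and log-concave with covariance $\Sigma$ then, for $u\ge1$,
$$P\{\|Y\|^2>C_P(\operatorname{tr}\Sigma+u^2\|\Sigma\|)\}\le e^{-u}$$
[Paouris (2006); Adamczak et al. (2014)]. The bound passes to Hilbert space by monotone convergence.

**(A3)** If $Y$ has log-concave density $g$ on $\mathbb R^r$, then $E\log\{\max g/g(Y)\}\le r$ [Bobkov and Madiman (2011b)]. Every half-space containing $EY$ has probability at least $1/e$ [Lovász and Vempala (2007)].

**(A4)** For every symmetric convex body $K\subset\mathbb R^r$ there is a centred ellipsoid $\mathcal E$ such that, for all $t\ge1$, $K$ is covered by at most $e^{Cr/t}$ translates of $t\mathcal E$, and $\mathcal E$ by at most $e^{Cr/t}$ translates of $tK$ [Pisier (1989), Chapter 7].

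**(A5)** For a convex body $K\subset\mathbb R^r$ and a $k$-dimensional subspace $S$,
$$|(K-K)\cap S|\le(Cr/k)^k\max_y|K\cap(y+S)|$$
[Rudelson (2000)].

**(A6)** For the same $K$ and $S$, $|\Pi_{S^\perp}K|\max_y|K\cap(y+S)|\le\binom rk|K|$ [Rogers and Shephard (1958)].

**(A7)** A law with density proportional to a log-concave function times $e^{-|y|^2/(2\tau)}$ satisfies $\operatorname{var}\phi\le\tau E|\nabla\phi|^2$ [Brascamp and Lieb (1976)].

Next, under any log-concave law on $\mathbb R^n$, let $F$ be locally Lipschitz, with $F$ and its partial derivatives square-integrable and $E\partial_jF=0$ for each $j$. Then
$$\operatorname{var}F\le\sum_j\sup_\phi\{E(\phi\,\partial_jF)\}^2,$$
where $\phi$ ranges over square-integrable, locally Lipschitz functions with $E|\nabla\phi|^2\le1$ [Barthe and Klartag (2020)].

**(A8)** For $\nu>0$, the Bessel function satisfies $|J_\nu|\le1$ on $[0,\infty)$. Its positive zeros $z_i$ exceed $\nu$ and satisfy $\sum z_i^{-2}=1/\{4(\nu+1)\}$. Moreover $\Gamma(\nu+1)(2/z)^\nu J_\nu(z)=\prod_i(1-z^2/z_i^2)$ [Watson (1944)].

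## REFERENCES

Adamczak, R., Latała, R., Litvak, A. E., Oleszkiewicz, K., Pajor, A. and Tomczak-Jaegermann, N. (2014). A short proof of Paouris' inequality. *Canad. Math. Bull.* **57**.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* **64**.

Bizeul, P. (2025). The slicing problem via small ball estimates. Preprint.

Bobkov, S. and Madiman, M. (2011a). Concentration of the information in data with log-concave distributions. *Ann. Probab.* **39**.

Bobkov, S. and Madiman, M. (2011b). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57**.

Bongiorno, E. G. and Goia, A. (2017). Some insights about the small ball probability factorization for Hilbert random elements. *Statist. Sinica* **27**.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**.

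Brazitikos, S. and Milman, E. (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.

Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. *Ann. Statist.* **38**.

Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.* **16**.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* **33**.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis.* Springer.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII.* Birkhäuser.

Giannopoulos, A. and Milman, E. (2014). $M$-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In *Geometric Aspects of Functional Analysis.* Springer.

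Guan, Q. (2024). A note on Bourgain's slicing problem. Preprint.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.* **16**.

Paouris, G. (2012). Small ball probability estimates for log-concave measures. *Trans. Amer. Math. Soc.* **364**.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge Univ. Press.

Preiss, D. (1981). Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.* **22**.

Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.* **23**.

Rogers, C. A. and Shephard, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* **33**.

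Rudelson, M. (2000). Sections of the difference body. *Discrete Comput. Geom.* **23**.

Vritsiou, B.-H. (2024). Regular ellipsoids and a Blaschke–Santaló-type inequality for projections of non-symmetric convex bodies. *J. Funct. Anal.* **286**.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press.
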